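# Decision-Dependent Non-Smooth Non-Convex Optimization: Removing the Lipschitz Constant while Keeping the $d^2$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-smooth non-convex minimization from function values whose noise law depends on the decision. For an $L$-Lipschitz objective with initial gap $\gamma$ and noise variance $\sigma^2$, Liu, Wan, Ye and Lui find a $(\delta,\epsilon)$-Goldstein stationary point with $O((\gamma+L\delta)(d^2\sigma^2+dL^2\delta^2)\delta^{-3}\epsilon^{-3})$ oracle calls. We remove every power of $L$ from this bound while preserving its noise term up to logarithms. For $\gamma\ge\sqrt d\,\delta\epsilon$, our complexity is
$$\widetilde O\big(d^2\sigma^2\gamma\,\delta^{-3}\epsilon^{-3}+d^3\gamma\,\delta^{-1}\epsilon^{-1}\big).$$
The guarantee holds with high probability and extends to objectives that are not Lipschitz. For exact values of a Lipschitz objective, a second method needs only $\widetilde O(d^2\gamma\delta^{-1}\epsilon^{-1})$ calls.

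## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)\triangleq\mathbb E_{\xi\sim\Xi(x)}[F(x;\xi)],\tag{1}$$
in which the law $\Xi(x)$ is unknown and reacts to the decision $x$, as it does in pricing and strategic classification. Neither smoothness nor convexity is assumed. The only access to $f$ is a stochastic zeroth-order oracle (SZO).

**Assumption 1.1.** A call at $x$ returns $F(x;\xi)$ for a fresh $\xi\sim\Xi(x)$. This value has mean $f(x)$ and variance at most $\sigma^2$.

For smooth instances of (1), Hikima and Takeda [11] reach an $\epsilon$-stationary point with $O(d^2\epsilon^{-6})$ calls. Without smoothness, the usual target is a $(\delta,\epsilon)$-Goldstein stationary point [9, 23]. Liu et al. [17] reach it by running the online-to-non-convex conversion (O2NC) [6] on a smoothed objective, as Kornowski and Shamir [14] did for a fixed distribution. Their better bound is
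$$O\Big(\frac{d^2\sigma^2\gamma}{\delta^3\epsilon^3}+\frac{d^2\sigma^2L}{\delta^2\epsilon^3}+\frac{dL^2\gamma}{\delta\epsilon^3}+\frac{dL^3}{\epsilon^3}\Big).\tag{2}$$

Three of these terms grow with $L$, and a single steep penalty or sharp response threshold can make them dominant. Polynomial dependence on $L$ is necessary for dimension-free zero-respecting first-order methods [13]. It is also necessary when $L$ is what bounds the noise [21]. Neither lower bound answers the following question.

*Can the first term of (2) be attained with only polylogarithmic dependence on $L$?*

The dependence on $L$ matters even when $\sigma=0$. With exact gradients, the cutting-plane method of Davis et al. [7] uses $\widetilde O(dL\gamma\delta^{-1}\epsilon^{-2})$ calls, and it drops the factor $L/\epsilon$ under weak convexity. Convex functions can be minimized with $\widetilde O(d^2)$ exact values [16]. This suggests a second question.

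*Do $\widetilde O(d^2)$ exact values suffice for each $\delta\epsilon$ of decrease, for every Lipschitz function?*

We answer the first question positively once $\sqrt d\,\delta\epsilon\le\min\{\sigma,\gamma\}$, and the second in general. Table 1 lists the bounds.

**Table 1.** Calls needed for $(\delta,\epsilon)$-Goldstein stationarity when $\gamma\ge\sqrt d\,\delta\epsilon$. The notation $\widetilde O$ hides logarithmic factors, including those in $L$.

| Method | Oracle | Complexity |
|---|---|---|
| [17], Option I | SZO | $O\big((\gamma+L\delta)(d^2\sigma^2+dL^2\delta^2)\delta^{-3}\epsilon^{-3}\big)$ |
| [17], Option II | SZO | $O\big((\gamma+L\delta)(d^2\sigma^2+d^2L^2\delta^2)\delta^{-3}\epsilon^{-3}\big)$ |
| **Theorem 3.1** | SZO | $\widetilde O\big(d^2\sigma^2\gamma\delta^{-3}\epsilon^{-3}+d^3\gamma\delta^{-1}\epsilon^{-1}\big)$ |
| [14, 17] | exact values | $O\big(dL^2(\gamma+L\delta)\delta^{-1}\epsilon^{-3}\big)$ |
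| [7] | exact values and gradients | $\widetilde O\big(dL\gamma\delta^{-1}\epsilon^{-2}\big)$ |
| **Theorem 4.1** | exact values | $\widetilde O\big(d^2\gamma\delta^{-1}\epsilon^{-1}\big)$ |

- In Section 3.1, we show that any descent direction, however steep $f$ is, gives a profitable way to shift and widen a Gaussian search distribution. We estimate the profit of all such moves at once.
- In Section 3.2, an online learner over matrices selects the moves, which yields the stochastic bound.
- In Section 4, we obtain a cutting plane for an arbitrary Lipschitz function from $\widetilde O(d)$ exact values.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\mathbb B(x,r)$ for a closed ball. A *density matrix* is positive semidefinite with trace one. The objective is continuous and $x_0$ is the starting point.

**Assumption 2.1.** We know a number $\gamma\ge f(x_0)-\inf f$.

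**Assumption 2.2.** We know $\kappa\ge1$ such that $f(y)\le f(x)+\delta\epsilon$ whenever $f(x)\le f(x_0)$ and $\|y-x\|\le\delta/\kappa$.

For an $L$-Lipschitz function, take $\kappa=\max\{1,L/\epsilon\}$. For a Hölder function with constant $H$ and exponent $a$, take $\kappa=\max\{1,\delta(H/(\delta\epsilon))^{1/a}\}$. Only $\log\kappa$ will enter the bounds.

**Definition 2.1.** For locally Lipschitz $f$ with Clarke subdifferential $\partial f$, let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$. We call $x$ *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

**Definition 2.2.** A unit vector $v$ is a *descent direction at $x$* if $f(y+tv)\le f(y)-\epsilon t$ whenever $t\ge0$ and $y,y+tv\in\mathbb B(x,\delta)$.

**Proposition 2.1.** If $f$ is locally Lipschitz and $x$ is not $(\delta,\epsilon)$-Goldstein stationary, then some unit $v$ satisfies $\langle g,v\rangle\le-\epsilon$ for all $g\in\partial_\delta f(x)$. This $v$ is a descent direction at $x$.

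### 2.1 Normalization and Concentration

In all algorithms, lemmas and proofs we set $\delta=\epsilon=1$ by passing to $f(\delta x)/(\delta\epsilon)$. This divides $\gamma$ and $\sigma$ by $\delta\epsilon$, and $L$ by $\epsilon$. For a failure probability $p\in(0,1)$, let
$$\lambda=\lceil C_0\log(2d\kappa(1+\gamma)/p)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

The notation $O(\cdot)$ hides absolute constants independent of $C_0$, and $\widetilde O(\cdot)$ hides fixed powers of $\lambda$. We write $\mathrm{poly}$ for a fixed polynomial in $d,\kappa,1+\gamma,\lambda$. A quantity is *negligible* if it is at most $2^{-\lambda}\mathrm{poly}$. By the choice of $C_0$, such a quantity is smaller than each expression $p/\mathrm{poly}$ that we need.

**Lemma 2.1.** Let $|X_t|\le1$ be adapted, and let $\mathbb E_t$ condition on the past. With probability at least $1-e^{-\lambda}$, every $m$ satisfies
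$$\sum_{t\le m}(X_t-\mathbb E_tX_t)\le\sum_{t\le m}\mathbb E_tX_t^2+\lambda.$$

### 2.2 Cutting Planes

Section 4 uses two known facts.

**Proposition 2.2.** Let the uniform law on a convex body $K\subset\mathbb R^d$ have mean $\bar m$ and covariance $\Sigma$.

(a) Every $y\in K$ satisfies $\|y-\bar m\|_{\Sigma^{-1}}\le d+1$ [12, Theorem 4.1].

(b) A halfspace containing a point $y$ with $\|y-\bar m\|_{\Sigma^{-1}}\le t$ contains at least a fraction $1/e-t$ of the volume of $K$ [3, Theorem 3].

## 3 O2NC on Gaussian Distributions for Decision-Dependent Problems

The powers of $L$ in (2) come from smoothing over a fixed ball, across which $f$ can vary widely. We instead start with a tiny Gaussian and learn where it can expand.

Adapting a Gaussian from function values underlies evolution strategies [20], including versions with a log-determinant regularizer [1, 22], and second-order convex bandit methods [15]. Letting an online learner choose the moves is the idea of O2NC [6]. Our analysis adds a comparator inequality (Lemma 3.3) and a regret bound that survives changes of covariance (Lemma 3.4).

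The parameters are
$$B=32\min\{\sqrt d,\max\{1,\sigma\}\},\qquad n=1+\lfloor\sigma^2/B^2\rfloor,\qquad M=d^3\lambda^{11},$$
$$\theta=\frac1{d\lambda^2},\qquad\eta=\frac{\theta}{d\lambda^4},\qquad\rho=\frac{\lambda}{B\theta},\qquad\alpha=\frac1{2B\theta M}.$$
They satisfy $\rho\ge1$ and
$$\eta d\lambda^3=\theta/\lambda,\qquad\lambda^2/\eta=M\theta/\lambda,\qquad\alpha\lambda^2\le\theta/\lambda.\tag{3}$$

### 3.1 Zeroth-Order Matrix Estimators

Given a reference level $c$, define
$$\phi(s)=\min\Big\{1,\max\Big\{0,\frac12+\frac{c-s}B\Big\}\Big\},\qquad u=\phi\circ f.$$
The method increases the potential
$$\Phi(x,\Sigma)=\mathbb E\,u(Y)+\frac\theta2\log\det(e^{2\lambda}\Sigma),\qquad Y\sim\mathcal N(x,\Sigma).$$
Put $D=(\Sigma^{-1}+\rho^2I)^{-1/2}$, $J=D\Sigma^{-1}D\preceq I$, and $\zeta=D\Sigma^{-1}(Y-x)\sim\mathcal N(0,J)$. We use the $(d+1)\times(d+1)$ matrices
$$S=\begin{pmatrix}0&\lambda\zeta^\top\\\lambda\zeta&\zeta\zeta^\top-J\end{pmatrix},\qquad H=\mathbb E[u(Y)S]+\theta\operatorname{diag}(0,J).$$

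Applying $\phi$ to a noisy value creates a bias that depends on $\Xi(Y)$. We suppress it by multilevel sampling [4]. Let $j_*=\lceil\log_2M\rceil\le\lambda$. Draw $j\in\{1,\dots,j_*\}$ with probability $2^{-j}$, and take $j=0$ otherwise. Make $2^jn$ calls at $Y$, and let $\bar F_i$ be the mean of the first $2^in$ answers. Set
$$\hat u=\phi(\bar F_0)+\mathbf 1_{j\ge1}\,2^j\big(\phi(\bar F_j)-\phi(\bar F_{j-1})\big),$$
$$\hat G=\hat uS+\theta\operatorname{diag}(0,J),\qquad G=\hat G\,\mathbf 1\{\|\hat G\|\le1/\eta\}.\tag{4}$$

**Lemma 3.1.** For every density matrix $\Pi$,
$$|\langle\Pi,\mathbb EG-H\rangle|=O(\theta/\lambda),\qquad\mathbb E\langle\Pi,G\rangle^2\le\mathbb E\langle\Pi,G^2\rangle=O(d\lambda^3).$$

A density matrix $\Pi=\begin{pmatrix}*&\Delta^\top\\\Delta&P\end{pmatrix}$ specifies the move
$$x^+=x+\alpha\lambda D\Delta,\qquad\Sigma^+=\Sigma+\alpha DPD.\tag{5}$$
The matrix $H$ measures its effect on the potential.

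**Lemma 3.2.** $\Phi(x^+,\Sigma^+)-\Phi(x,\Sigma)\ge\frac\alpha2\big(\langle\Pi,H\rangle-O(\theta/\lambda)\big)$.

For a unit vector $v$, define the unit vector $w(v,\Sigma)=\frac1{\sqrt2}\big(1,\ D^{-1}v/\|D^{-1}v\|\big)$.

**Lemma 3.3.** Let $v$ be a descent direction at $\bar x$. If $\|x-\bar x\|\le1/4$, $\operatorname{tr}\Sigma\le(4\lambda)^{-2}$ and $\Pr(0<u(Y)<1)\ge1/8$, then $w=w(v,\Sigma)$ satisfies $w^\top Hw\ge\theta/20$.

**Remark 3.1.** Since $u$ is monotone along $v$, shifting along $v$ pays for any loss caused by widening along $v$. A Gaussian that is narrow along $v$ then gains entropy, while a wide one gains from the decrease of $f$. Neither case needs an upper bound on the slope.

### 3.2 The Method and Its Convergence Analysis

Let $\hat f(y)$ be the median of $8\lambda+1$ independent means of $4096n$ calls at $y$. The Chebyshev and Hoeffding inequalities give $|\hat f(y)-f(y)|\le B/32$ except with probability $e^{-\lambda}$. Below, $\min\{Q,\lambda\}$ caps the eigenvalues of $Q$ at $\lambda$.

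**Algorithm 1 (Gaussian O2NC).** Start with $a=x_0$ and $c=\hat f(a)$.

1. *Begin an epoch.* Set $x_1=a$ and $\Sigma_1=e^{-2\lambda}I$.
2. *Begin a block.* Set $Q_1=\log(d+1)I$. For $t=1,\dots,M$:
   - Draw $8\lambda$ points from $\mathcal N(x_t,\Sigma_t)$. If one of them, $y$, has $\hat f(y)\le c-B/4$, set $(a,c)=(y,\hat f(y))$ and go to Step 1.
   - Set $\Pi_t=e^{-Q_t}/\operatorname{tr}e^{-Q_t}$, and construct $G_t$ at $(x_t,\Sigma_t)$ by (4).
   - Obtain $(x_{t+1},\Sigma_{t+1})$ from $\Pi_t$ by (5), and put $E_t=\operatorname{diag}(1,D_t^{-1}D_{t+1})$.
   - With $\ell_t=\log\operatorname{tr}e^{-Q_t+\eta G_t}$, set $\tilde Q_t=Q_t-\eta G_t+\ell_tI$ and $Q_{t+1}=\min\{E_t^\top\tilde Q_tE_t,\lambda\}$.
3. If $\sum_{t\le M}\langle\Pi_t,G_t\rangle<M\theta/40$, return $x_1$. Otherwise the block *passes*: replace $(x_1,\Sigma_1)$ by $(x_{M+1},\Sigma_{M+1})$ and go to Step 2.

The learner is matrix multiplicative weights [2], with a floor on the weights in the spirit of [10]. The matrices $E_t$ carry its state into the new coordinates. This costs little because the covariance only grows.

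**Lemma 3.4.** In any block, let either $w_t=(1,0)$ for all $t$, or $w_t=w(v,\Sigma_t)$ for a fixed unit $v$. After any $m\le M$ completed iterations,
$$\sum_{t\le m}w_t^\top G_tw_t\le\sum_{t\le m}\langle\Pi_t,G_t+\eta G_t^2\rangle+O(\lambda^2/\eta).$$

We state the resulting complexity in the original units.

**Theorem 3.1.** Under Assumptions 1.1, 2.1 and 2.2, with probability at least $1-p$, Algorithm 1 stops after
$$N_{\rm SZO}=O\left(\lambda^{13}\Big(1+\frac{\gamma+\min\{\sigma,\sqrt d\,\delta\epsilon\}}{\delta\epsilon}\Big)\Big(\frac{d^2\sigma^2}{\delta^2\epsilon^2}+d^3\Big)\right)$$
calls and returns a point with no descent direction. If $f$ is locally Lipschitz, this point is $(\delta,\epsilon)$-Goldstein stationary.

**Remark 3.2.** A block has $\widetilde O(d^3)$ iterations, yet the noise term is quadratic in $d$. The reason is that the clipping window $B$ can be about $\sqrt d$ times the progress made per block. The batch size $n$ is then at most $1+\sigma^2/(d\delta^2\epsilon^2)$.

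**Comparison with Liu et al. [17].**

- If $\sqrt d\,\delta\epsilon\le\min\{\sigma,\gamma\}$, only the first term of (2) remains, up to logarithms.
- If $L\ge d\epsilon$, our bound is at most (2), up to logarithms, for all $\sigma$ and $\gamma$. For smaller $L$, (2) can be better.
- Their guarantee is in expectation. Taking $p=\epsilon/L<1$ and stopping at the stated budget gives $\mathbb E\operatorname{dist}(0,\partial_\delta f(x))\le2\epsilon$ for our output $x$.

## 4 Extension to Exact Function Values

When $\sigma=0$, we can lower the remaining $d^3$ to $d^2$. This section is independent of Section 3 and reuses some letters. We assume that $f$ is $L$-Lipschitz, with $\kappa=L\ge1$ after normalization.

As in [7], we look for a descent direction by cutting planes. Each cut needs a gradient estimate accurate enough to be tested against vectors of length $O(d)$. Regression achieves this with $\widetilde O(d)$ values on a neighborhood where the function is nearly affine.

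To find such a neighborhood, we move to steeper segments until this becomes unlikely, and then choose a random scale. This adapts two classical ideas: nearly maximal slopes force differentiability [18], and the errors of affine approximation are square-summable over scales [8].

### 4.1 Constructing a Cut

The input is a $3L$-Lipschitz function $h$, a vector $w_0$ and a number $r_0>0$ with
$$\|w_0\|\le1,\qquad r_0\le800Ld^{3/2},\qquad h(r_0w_0)-h(0)\ge1/8.\tag{6}$$
A *segment* $(a,r,w)$ joins $a$ to $a+rw$. Its *slope* is $(h(a+rw)-h(a))/r$. Set
$$\iota=\lambda^{-2},\quad\beta=\lambda^{-4},\quad C=2/\beta,\quad T=d\lambda^{14},\quad\mathcal K=\{2\lambda,\dots,2\lambda+T\}.$$
Given the current segment and a lower bound $s>0$ on its slope, put $r_k=2^{-k}r$ and
$$\Gamma_k(y,z)=\frac{h(y+\beta r_kz)-h(y)}{s\beta r_k},\qquad\psi_{k,y}(z)=\min\{C,\max\{-C,\Gamma_k(y,z)\}\}.$$
For $z\sim\mathcal N(0,I)$, let $g_k(y)=\mathbb E[\psi_{k,y}(z)z]$ and $W_k(y)=\operatorname{Var}\psi_{k,y}-\|g_k(y)\|^2$. Thus $W_k(y)$ is the mean squared error of the best affine fit.

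The subroutine $\mathrm{Fit}(\psi)$ uses the residual $R_b(z)=\frac12(\psi(z)-\psi(-z))-\langle b,z\rangle$. One *update* adds to $b$ the average of $R_b(z)z$ over $d\lambda^{12}$ fresh Gaussians. The subroutine performs $\lambda$ updates from $b=0$. It rejects if $\|b\|>2C$, or if the average of $R_b^2$ over a fresh batch of the same size exceeds $1/d$. Otherwise, one more update gives $\hat g$. It accepts if $\|\hat g\|\ge1/10$ and $\langle\hat g,w_0\rangle\ge-\|\hat g\|/50$.

**Algorithm 2 (Cut).** Translate $(0,r_0,w_0)$ by $\zeta_0$, drawn uniformly from $\mathbb B(0,2^{-\lambda}r_0)$. Halve it $2\lambda$ times, always keeping the steeper half. Call the result $(a,r,w)$ and set $s=1/(16r_0)$. Repeat the following *trial* at most $\lambda^7$ times.

1. Draw $\zeta$ uniformly from $\mathbb B(0,2^{-\lambda}r)$. Starting from $(a+\zeta,r,w)$, halve $T+4\lambda$ times. Each time, choose a half with probability proportional to the positive part of its slope.
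2. Draw $\tau\sim\mathrm{Unif}[0,1]$ and put $y=a+\zeta+\tau rw$. For each $k\in\mathcal K$, draw $z_k\sim\mathcal N(0,I)$ and evaluate the segment $(y-\beta r_kz_k,\ r_k,\ w+\beta z_k)$.
3. Draw $k$ uniformly from the first $T$ elements of $\mathcal K$. If $\mathrm{Fit}(\psi_{k,y})$ accepts, return $\hat g$.
4. If a segment on the path in Step 1, or one from Step 2, has slope at least $(1+\iota)s$, then *move*: make the first such segment current and multiply $s$ by $1+\iota$.

**Lemma 4.1.** Suppose $\|w\|\le2\sqrt d$, and Steps 1 and 2 produce a segment eligible for Step 4 with probability at most $\iota$. Then, with probability at least $1/2$, the pair $(y,k)$ in Step 3 satisfies
$$W_k(y)\le1/(d\lambda^4),\qquad\langle g_k(y),w\rangle\ge1/5.$$

**Lemma 4.2.** Algorithm 2 uses $\widetilde O(d)$ values. Each of the following holds except with negligible probability.

(a) It returns $\hat g\ne0$ with $\langle\hat g,w_0\rangle\ge-\|\hat g\|/50$.

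(b) Fix $v$ with $\|v\|\le4d$ such that $h$ is nonincreasing along $v$ within distance $1/3$ of the input segment. Any returned vector satisfies $\langle\hat g,v\rangle\le\|\hat g\|/100$.

### 4.2 The Method and Its Convergence Analysis

**Algorithm 3.** Start with $x=x_0$ and $K=\mathbb B(0,1)$, and repeat the following steps.

1. If $K$ contains no ball of radius $1/(8L\sqrt d)$, return $x$.
2. Let $\bar m$ and $\Sigma$ be the mean and covariance of $K$. Choose $m$ with $\|m-\bar m\|_{\Sigma^{-1}}\le1/100\le\|m\|_{\Sigma^{-1}}$, and put $\hat m=m/\|m\|$.
3. If $f(x+\hat m/2)\le f(x)-1/8$, replace $x$ by $x+\hat m/2$ and reset $K=\mathbb B(0,1)$.
4. Otherwise, let $A=(\Sigma+mm^\top)^{1/2}$ and run Algorithm 2 on
$$h(y)=f(x+Ay)+\tfrac12\langle\hat m,Ay\rangle,\qquad w_0=A^{-1}m,\qquad r_0=1/(2\|m\|).$$
Intersect $K$ with $\{v:\langle\hat g,A^{-1}v\rangle\le\|\hat g\|/100\}$.

**Theorem 4.1.** Let $f$ be $L$-Lipschitz, let Assumption 2.1 hold, and let $\sigma=0$. With probability at least $1-p$, Algorithm 3 returns a $(\delta,\epsilon)$-Goldstein stationary point after
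$$\widetilde O\big(d^2(1+\gamma\delta^{-1}\epsilon^{-1})\big)$$
function evaluations.

**Remark 4.1.** Up to logarithms, this replaces the factor $L^2/\epsilon^2$ in [14, 17] by $d$. When $L\gg d\epsilon$, it also uses fewer calls than [7], although it sees no gradients. The theorem counts oracle calls only, and it relies on exact values at very small scales.

## 5 Conclusions and Future Works

The term $d^2\sigma^2\gamma\delta^{-3}\epsilon^{-3}$ can be attained for decision-dependent problems with only polylogarithmic dependence on the steepness of the objective. The additional cost per $\delta\epsilon$ of decrease is $\widetilde O(d^3)$, and it is $\widetilde O(d^2)$ for exact values.

We prove no lower bounds, and the large powers of $\lambda$ have not been optimized. It remains open whether $d^3$ can be replaced by $d^2$ when $0<\sigma\ll\sqrt d\,\delta\epsilon$.

## A The Proof of Section 2

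### A.1 The Proof of Proposition 2.1

Let $g^*$ be the shortest vector in the closure of $\partial_\delta f(x)$, and put $v=-g^*/\|g^*\|$. Convexity gives $\langle g,v\rangle\le-\|g^*\|<-\epsilon$ on this set. By Lebourg's mean value theorem [5], $f(y+tv)-f(y)=t\langle g,v\rangle$ for a Clarke subgradient $g$ at some point between $y$ and $y+tv$. ∎

### A.2 The Proof of Lemma 2.1

Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{t\le m}(X_t-\mathbb E_tX_t-\mathbb E_tX_t^2)$ is a nonnegative supermartingale. Ville's maximal inequality gives the claim. ∎

## B The Proof of Section 3

### B.1 The Proof of Lemma 3.1

Condition on $Y$. The function $\phi$ is $1/B$-Lipschitz, and $\mathbb E(\bar F_j-\bar F_{j-1})^2\le\sigma^2/(2^jn)\le2^{-j}B^2$. The mean of $\hat u$ telescopes to $\mathbb E\phi(\bar F_{j_*})$. Hence
$$|\mathbb E[\hat u\mid Y]-u(Y)|\le M^{-1/2},\qquad\mathbb E[\hat u^2\mid Y]\le2+2j_*=O(\lambda).$$

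Gaussian moments give $\mathbb E(w^\top Sw)^2\le\lambda^2+2$ for unit $w$, and
$$\mathbb ES^2=\operatorname{diag}\big(\lambda^2\operatorname{tr}J,\ \lambda^2J+(\operatorname{tr}J)J+J^2\big)\preceq3d\lambda^2I.$$
Therefore $\mathbb E\langle\Pi,\hat G\rangle^2=O(\lambda^3)$ and $\mathbb E\hat G^2\preceq O(d\lambda^3)I$. Taking the trace gives $\mathbb E\|\hat G\|^2=O(d^2\lambda^3)$. The second claim follows from $G^2\preceq\hat G^2$ and Jensen's inequality.

The bias of $\hat u$ changes $\langle\Pi,\mathbb E\hat G\rangle$ by $O(\lambda M^{-1/2})=O(\theta/\lambda)$. By the Cauchy–Schwarz and Markov inequalities, truncation changes it by at most
$$\big(\mathbb E\langle\Pi,\hat G\rangle^2\big)^{1/2}\,\eta\,\big(\mathbb E\|\hat G\|^2\big)^{1/2}=O(\eta d\lambda^3)=O(\theta/\lambda).\qquad∎$$

### B.2 The Proof of Lemma 3.2

Write $b=x^+-x$ and $V=\Sigma^+-\Sigma\succeq0$. Since $J\preceq I$, we have $\|\Sigma^{-1/2}b\|\le\alpha\lambda$ and $\operatorname{tr}(\Sigma^{-1}V)=\alpha\langle P,J\rangle\le\alpha$.

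The density $p_s$ of $\mathcal N(x+sb,\Sigma+sV)$ satisfies $\partial_sp_s=\mathcal Lp_s$, where $\mathcal L=-\langle b,\nabla\rangle+\frac12\langle V,\nabla^2\rangle$. Differentiating $p_0$ gives
$$\int u\,\mathcal Lp_0=\mathbb E\Big[u(Y)\Big(\alpha\lambda\langle\Delta,\zeta\rangle+\frac\alpha2\langle P,\zeta\zeta^\top-J\rangle\Big)\Big]=\frac\alpha2\langle\Pi,\mathbb E[u(Y)S]\rangle.$$

Let $q$ be the density of $\mathcal N(0,\Sigma/2)$. Each $p_s$ is the convolution of $q*q$ with a probability measure, so $\|\mathcal L^2p_s\|_1\le\|\mathcal Lq\|_1^2=O(\alpha^2\lambda^2)$. Since $0\le u\le1$, this bounds the Taylor remainder of $\int up_s$.

Finally, $\log\det\Sigma^+-\log\det\Sigma\ge\alpha\langle P,J\rangle-\alpha^2/2$. Add the two contributions and apply (3). ∎

### B.3 The Proof of Lemma 3.3

Put $R=\|v\|_{\Sigma^{-1}}\ge4\lambda$, $\nu=\|D^{-1}v\|=\sqrt{R^2+\rho^2}$ and $\omega=R/\nu$. Decompose $Y=x+Z+sv/R$, where $s=v^\top\Sigma^{-1}(Y-x)/R$ is standard normal and $Z$ is an independent centered Gaussian. Then
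$$2w^\top Hw=\mathbb E\big[u(Y)\big(2\lambda\omega s+\omega^2(s^2-1)\big)\big]+\theta\omega^2.\tag{7}$$

We have $\mathbb E\|Z\|^2\le(4\lambda)^{-2}$. Thus the event $\{\|Z\|\le1/4,\ |s|\le\lambda\}$ fails with probability $O(e^{-\lambda^2/4})$. On this event $Y\in\mathbb B(\bar x,1)$.

For fixed $\|Z\|\le1/4$, let $q(s)=u(x+Z+sv/R)$ on $[-\lambda,\lambda]$, extended continuously by constants. Set $q=0$ for other $Z$. By Cauchy–Schwarz, replacing $u(Y)$ by $q(s)$ changes (7) negligibly.

By Definition 2.2, $q$ is nondecreasing, and $dq\ge ds/(BR)$ wherever $|s|<\lambda$ and $0<q<1$. Let $\varphi$ be the standard normal density. Integration by parts gives
$$\int q(s)\big(2\lambda\omega s+\omega^2(s^2-1)\big)\varphi(s)\,ds=\int_{-\lambda}^{\lambda}(2\lambda\omega+\omega^2s)\varphi\,dq\ge\lambda\omega\int\varphi\,dq.$$
After averaging over $Z$, the right side is at least
$$\frac{\lambda\omega}{9BR}=\frac{\theta\rho}{9\nu}\ge\frac\theta9(1-\omega^2).$$
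So (7) is at least $\theta/9$ minus a negligible quantity, which exceeds $\theta/10$. ∎

### B.4 The Proof of Lemma 3.4

By construction $\operatorname{tr}e^{-\tilde Q_t}=1$, so $\tilde Q_t\succeq0$. From $\Sigma_t\preceq\Sigma_{t+1}\preceq2\Sigma_t$ we get $D_t^2\preceq D_{t+1}^2\preceq2D_t^2$. In particular $E_tE_t^\top\succeq I$.

The matrix $E_t^\top\tilde Q_tE_t$ has the same eigenvalues as $\tilde Q_t^{1/2}E_tE_t^\top\tilde Q_t^{1/2}\succeq\tilde Q_t$. Hence, for every $t$,
$$0\preceq Q_t\preceq\lambda I,\qquad\operatorname{tr}e^{-Q_t}\le1+(d+1)e^{-\lambda}\le1+1/M.$$
As $\|\eta G_t\|\le1$, it follows that $\ell_t\le2$ and $\|\tilde Q_t\|\le\lambda+3$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices [19] also gives
$$\ell_t\le1/M+\eta\langle\Pi_t,G_t+\eta G_t^2\rangle.\tag{8}$$

Take $w_t=w(v,\Sigma_t)$ and put $\nu_t=\|D_t^{-1}v\|$. Then $1\le\nu_t/\nu_{t+1}\le\sqrt2$ and $E_tw_{t+1}=\frac1{\sqrt2}(1,D_t^{-1}v/\nu_{t+1})$. Thus $\|E_tw_{t+1}-w_t\|=O(\log(\nu_t/\nu_{t+1}))$, and
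$$\begin{aligned}w_{t+1}^\top Q_{t+1}w_{t+1}&\le(E_tw_{t+1})^\top\tilde Q_t(E_tw_{t+1})\\&\le w_t^\top Q_tw_t-\eta w_t^\top G_tw_t+\ell_t+O\big(\lambda\log(\nu_t/\nu_{t+1})\big).\end{aligned}$$

Since $1\le\rho^2\le\nu_t^2\le\rho^2+e^{2\lambda}$, the last terms sum to $O(\lambda^2)$. For $w_t=(1,0)$ they are absent. Sum over $t$, apply (8), and divide by $\eta$. ∎

### B.5 The Proof of Theorem 3.1

**Good events.** At the start of each block, fix a descent direction $v$ at $x_1$ if one exists, and let $w_t=w(v,\Sigma_t)$. We require the following.

- Every estimate $\hat f$ has error at most $B/32$.
- Whenever $\Pr(u(Y)=1)\ge1/8$ under the current Gaussian, one of the $8\lambda$ test points has $u=1$. Such a point has $f\le c-B/2$, so it ends the epoch.
- In each block, Lemma 2.1 holds for $\eta\langle\Pi_t,G_t\rangle$, for $-\eta w_t^\top G_tw_t$, for $\eta^2\langle\Pi_t,G_t^2\rangle$, and for the number of calls in (4) divided by $2^{j_*}n$.

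Each requirement fails with negligible conditional probability. So with probability at least $1-p$, all of them hold during the first $O(\gamma+B)$ blocks. We show that the algorithm stops within that time.

By Lemma 3.1 and (3), every prefix of a block satisfies $\eta\sum_t\langle\Pi_t,G_t^2\rangle=O(M\theta/\lambda)$. Write $\Phi_t=\Phi(x_t,\Sigma_t)$. Lemmas 3.1, 3.2 and 3.4 then give
$$\Phi_{m+1}-\Phi_1\ge\frac\alpha2\Big(\sum_{t\le m}\langle\Pi_t,G_t\rangle-O(M\theta/\lambda)\Big)\ge-O(1/\lambda),\tag{9}$$
where the last step uses the comparator $(1,0)$. If $v$ exists and the block is completed, they also give
$$\sum_{t\le M}\langle\Pi_t,G_t\rangle\ge\sum_{t\le M}w_t^\top H_tw_t-O(M\theta/\lambda).\tag{10}$$

**Length of an epoch.** We have $\|D_t\|\le1/\rho$, $\|\Delta_t\|\le1/2$ and $\operatorname{tr}P_t\le1$. Within a block, the mean therefore moves by at most $\alpha M\lambda/(2\rho)=1/4$. During the first $\lfloor140B\rfloor$ blocks of an epoch,
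$$\operatorname{tr}\Sigma_t\le de^{-2\lambda}+140B\frac{\alpha M}{\rho^2}=de^{-2\lambda}+\frac{70B^2}{d\lambda^4}\le(4\lambda)^{-2}.$$
In this period $e^{-2\lambda}I\preceq\Sigma_t\preceq I$, and so
$$0\le\Phi_t-\mathbb Eu(Y)\le\theta d\lambda=1/\lambda.\tag{11}$$

Each new epoch lowers $f(a)$ by at least $B/4-2B/32=3B/16$. In particular $f(a)\le f(x_0)$. The initial Gaussian of an epoch puts mass at least $15/16$ on $\mathbb B(a,1/\kappa)$. On that ball, Assumption 2.2 gives $f\le f(a)+1\le c+B/16$, so $u\ge7/16$. Every epoch thus starts with $\Phi\ge3/8$.

By (9), a passing block raises $\Phi$ by at least $\alpha M\theta/100=1/(200B)$. If $\lfloor140B\rfloor$ blocks passed, $\Phi$ would exceed $1.05$, contradicting (11). Hence an epoch has at most $140B$ blocks.

**Complexity.** There are at most $1+16\gamma/(3B)$ epochs, and therefore $O(\gamma+B)$ blocks. In each block, the estimators (4) use $O(Mn\lambda)$ calls and the tests use $O(Mn\lambda^2)$. Since $n\le1+\sigma^2/d$, the total is
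$$O\big(\lambda^{13}(\gamma+B)(d^3+d^2\sigma^2)\big).$$
Undoing the normalization gives the stated bound.

**Correctness.** In the last block, (9) and (11) give $\mathbb Eu(Y)\ge1/4$ at every iteration. No test ended the epoch, so $\Pr(u(Y)=1)<1/8$. It follows that $\Pr(0<u(Y)<1)\ge1/8$.

If $x_1$ had a descent direction, Lemma 3.3 would apply at every iteration. By (10), the observed sum would be at least $M\theta(1/20-O(1/\lambda))\ge M\theta/40$, and the block would pass. So the returned point has no descent direction. Proposition 2.1 gives the final claim. ∎

## C The Proof of Section 4

The first translation in Algorithm 2 changes the increment in (6) negligibly, and keeping the steeper half never lowers the slope. Hence the current segment always has slope at least $s\ge1/(16r_0)\ge1/\mathrm{poly}$.

### C.1 The Proof of Lemma 4.1

**Step 1: the slope along $w$ stays positive at all scales.** Fix $\zeta$ and put $\phi(t)=h(a+\zeta+trw)/(sr)$. This function is $\ell$-Lipschitz with $\ell=\mathrm{poly}$, and $\phi(1)-\phi(0)\ge1-\iota$.

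Let $X(I)$ be the slope of $\phi$ over a dyadic interval $I$. The slopes of the two children of $I$ sum to $2X(I)$. So the random path moves to a child $I'$ with probability at most $X(I')_+/(2X(I))$. By induction,
$$\Pr(\text{the path visits }I\mid\zeta)\le|I|\,X(I)_+/(1-\iota).\tag{12}$$

Call an interval of depth at most $T+4\lambda$ *bad* if $X(I)\notin[1/2,1+\iota)$. Let $b$ be the length of the union of the bad intervals. Let $q$ be the probability, given $\zeta$, that the path meets a slope of at least $1+\iota$. Stop the path at its first bad interval or at the final depth. Summing (12) over the stopping intervals with slope below $1+\iota$ gives
$$(1-\iota)(1-q)\le b/2+(1+\iota)(1-b).$$
Thus $b\le4\iota+2q$, and $\mathbb Eb\le6\iota$.

Suppose $[0,1]$ is not bad. Subdivide it, stopping at the final depth or at any interval with a bad child. The leaves that stop early have total length at most $2b$. The linear interpolant of $\phi$ on this partition has slopes at least $1/2$, and it differs from $\phi$ by at most $\ell|I|$ on a leaf $I$.

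Let $\lambda\le k\le T+3\lambda$ and $\tau\le1-2^{-\lambda}$. If $\phi(\tau+2^{-k})-\phi(\tau)<2^{-k}/4$, then $\tau$ or $\tau+2^{-k}$ lies in a leaf $I$ with $2^{-k}<8\ell|I|$. Such a leaf stopped early. For a given $I$, the set of these $\tau$, over all $k$, has length at most $(3+\log_2(8\ell))|I|\le\lambda|I|$.

The exceptional $\tau$ therefore have measure at most $2\lambda b+2^{-\lambda}$. This also holds if $[0,1]$ is bad, since then $b=1$. Consequently, with probability $1-O(1/\lambda)$,
$$h(y+r_kw)-h(y)\ge sr_k/4\qquad\text{for all }\lambda\le k\le T+3\lambda.\tag{13}$$

**Step 2: clipping is rare.** Suppose (13) holds and no segment in Step 2 of the trial is eligible. Subtracting (13) from the slope bound gives $-\beta\Gamma_k(y,-z_k)\le1$ for every $k\in\mathcal K$. Define
$$\pi_k(y)=\mathbb E_z\min\{1,(-\beta\Gamma_k(y,z)-1)_+\}.$$
The $z_k$ are independent given $y$, so $\mathbb E\prod_{k\in\mathcal K}(1-\pi_k(y))\ge1-O(1/\lambda)$.

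Let $\mu$ be the law of $y$, and define measures $\mu_k=\chi_k\mu$ with
$$\chi_k=\exp\Big(-\sum_{i\in\mathcal K,\ i\le k-\lambda}\pi_i\Big).$$
These measures decrease with $k$, and each has mass $1-O(1/\lambda)$.

They are also nearly invariant under short translations. Each $\pi_i$ is $6L/(sr_i)$-Lipschitz, so $\chi_k$ is $2^{-\lambda}\mathrm{poly}/r_k$-Lipschitz. Because of the uniform shift $\zeta$, translating $\mu$ by a vector $e$ changes it by $O(d2^\lambda\|e\|/r)$ in total variation. As $r_k\le4^{-\lambda}r$ for $k\in\mathcal K$, we conclude that
$$\text{translation by }e\text{ changes }\mu\text{ and }\mu_k\text{ by at most }2^{-\lambda}\mathrm{poly}\cdot\|e\|/r_k.\tag{14}$$

Let $q_k(y)=\Pr_z(|\Gamma_k(y,z)|>C)$. The lower tail is at most $\pi_k(y)$. The identity $\Gamma_k(y,z)=-\Gamma_k(y+\beta r_kz,-z)$ and (14) show that the two tails have the same $\mu_k$-integral, up to a negligible error.

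Next, split $\mathcal K$ into residue classes modulo $\lambda$. Using $\pi_k\le2(1-e^{-\pi_k})$ and telescoping within each class gives $\sum_k\chi_k\pi_k\le2\lambda$ pointwise. Hence
$$\sum_{k\in\mathcal K}\int q_k\,d\mu_k=O(\lambda).\tag{15}$$

**Step 3: most scales are nearly affine.** Put $V_k(y)=\operatorname{Var}\psi_{k,y}\le C^2$. Write $z=\frac{\sqrt3}2z'+\frac12z''$ with independent standard Gaussians. Let $\psi^{(j)}$ be the degree-$j$ Hermite component of $\psi_{k,y}$. Conditioning on $z'$ multiplies its squared norm by $(3/4)^j$. Therefore
$$4\,\mathbb E\operatorname{Var}(\psi_{k,y}(z)\mid z')=4\sum_{j\ge1}\big(1-(3/4)^j\big)\|\psi^{(j)}\|_2^2\ge V_k(y)+\tfrac34W_k(y).$$

Put $y'=y+\frac{\sqrt3}2\beta r_kz'$, and express the conditional variance through two independent copies of $z''$. If neither copy is clipped in $\psi_{k+1,y'}$, then twice the absolute difference of the $\psi_{k,y}$ values is at most that of the $\psi_{k+1,y'}$ values. Otherwise it is at most $4C$. Thus
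$$V_k(y)+\tfrac34W_k(y)\le\mathbb E_{z'}\big[V_{k+1}(y')+16C^2q_{k+1}(y')\big].$$

Integrate against $\mu_k$, and use (14) to replace $y'$ by $y$. Replacing $\mu_k$ by $\mu_{k+1}$ on the right costs at most $17C^2$ times the difference of their masses. Summing over $k$ and applying (15) gives
$$\sum_{k=2\lambda}^{2\lambda+T-1}\int W_k\,d\mu_k=O(C^2\lambda)=O(\lambda^9).$$

Each $\mu-\mu_k$ has mass $O(1/\lambda)$. For the random pair $(y,k)$, Markov's inequality now gives $W_k(y)\le\lambda^{10}/T=1/(d\lambda^4)$ with probability $1-O(1/\lambda)$. Likewise, (15) gives $\mathbb Eq_k(y)=O(1/\lambda)$.

**Step 4: the affine fit increases along $w$.** Choose an integer $0\le i\le\lambda$ such that $t=2^{-i}/\beta$ lies in $(\frac1{4\sqrt d},\frac1{2\sqrt d}]$. Then $\|tw\|\le1$. By (13) at scale $k+i$ and (14),
$$\Gamma_k(y,z+tw)-\Gamma_k(y,z)\ge t/4\tag{16}$$
with probability $1-O(1/\lambda)$ over $(y,k,z)$.

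By Markov's inequality, with probability at least $1/2$ the pair $(y,k)$ has three properties: $W_k(y)\le1/(d\lambda^4)$, $q_k(y)\le\lambda^{-1/2}$, and (16) fails with conditional probability at most $\lambda^{-1/2}$. Fix such a pair.

By Chebyshev's inequality, the error of the affine fit exceeds $1/(\lambda\sqrt d)$ with probability at most $\lambda^{-2}$. Cauchy–Schwarz gives $\Pr(z+tw\in E)\le\sqrt{e\Pr(z\in E)}$ for every measurable set $E$. So some $z$ satisfies (16), with no clipping and no large fitting error at either $z$ or $z+tw$. For this $z$,
$$\langle g_k(y),w\rangle\ge\frac14-\frac2{t\lambda\sqrt d}\ge\frac14-\frac8\lambda\ge\frac15.\qquad∎$$

### C.2 The Proof of Lemma 4.2

Each trial uses $O(d\lambda^{14})$ values. Except with negligible probability, every $z_k$ in Step 2 has norm at most $\lambda\sqrt d$. For the analysis, stop the algorithm if this fails.

During the first $\lambda^3$ moves, $\|w\|\le1+\lambda^3\beta\lambda\sqrt d\le2\sqrt d$, so slopes are at most $6L\sqrt d$. Since $(1+\iota)^{\lambda^3}\ge2^\lambda$, fewer than $\lambda^3$ moves occur. Every point $y$ is then within
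$$O(\lambda^3\sqrt d)\,4^{-\lambda}r_0\le2^{-\lambda}r_0/d\tag{17}$$
of the first value of $a$.

**Step 1: changes of direction are harmless.** We claim that, except with negligible probability, every trial satisfies
$$|\langle g_k(y),w-w_0\rangle|\le\|g_k(y)\|/100.\tag{18}$$

Give a trial a *label* that records the initial piece (one of $4^\lambda$), its own index and its value of $k$, and the trial index, type and depth of each earlier move. There are at most $4^\lambda\mathrm{poly}^{\lambda^3+1}$ labels. A label determines $r_k$ and $s$, and hence the function $g_k(\cdot)$.

Fix a label. Compare the algorithm with a *blind* process that takes the labeled initial piece, makes the labeled moves unconditionally, and chooses halves in Step 1 uniformly. By (12), each actual move has conditional density at most $2\ell$ relative to the blind one. The probability that this label occurs and (18) fails is therefore at most $(2\ell)^{\lambda^3}$ times the blind probability that (18) fails while (17) holds.

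In the blind process, $y=a_*+\zeta_0+e$, where $a_*$ is fixed by the label and $(e,w)$ is independent of $\zeta_0$. Also, $w-w_0$ is a centered Gaussian with covariance at most $\lambda^3\beta^2I=\lambda^{-5}I$.

Given $(e,w)$ with $\|e\|\le2^{-\lambda}r_0/d$, the law of $y$ is at most $(1+1/d)^d\le3$ times the uniform law on $\mathbb B(a_*,(1+1/d)2^{-\lambda}r_0)$. That uniform law does not depend on $w$. A Gaussian tail bound thus makes the blind probability at most $6\exp(-\lambda^5/20000)$.

The number of labels times the density factor is at most $e^{\lambda^4}$. This proves the claim.

**Step 2: termination.** Suppose that $(y,k)$ satisfies (18) and the conclusion of Lemma 4.1. Write $g=g_k(y)$ and $W=W_k(y)$. Then $0.19\le\|g\|\le C$ and $\langle g,w_0\rangle\ge-\|g\|/100$.

Taking the odd part of $\psi$ preserves $g$ and does not increase the fitting error. Hence
$$\mathbb E[R_b(z)z]=g-b,\qquad\mathbb ER_b^2\le W+\|b-g\|^2.$$
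Splitting at $\|z\|=\lambda\sqrt d$ bounds $\mathbb E[R_g^2\|z\|^2]$ by $d\lambda^2W$ plus a negligible term. Up to such a term, an update $b\mapsto b^+$ therefore satisfies
$$\mathbb E\|b^+-g\|^2\le\frac{2d\lambda^2W+6d\|b-g\|^2}{d\lambda^{12}}\le W+\tfrac12\|b-g\|^2.$$

After $\lambda$ or $\lambda+1$ updates, the mean squared error is $O(1/(d\lambda^4))$. By Markov's inequality, with probability at least $1/2$ both preliminary tests pass and $\|\hat g-g\|\le1/\lambda$. In that case Fit accepts.

By Lemma 4.1, each trial thus has conditional probability at least $\iota$ of moving, accepting, or violating (18). Since there are fewer than $\lambda^3$ moves, acceptance occurs within $\lambda^7$ trials except with negligible probability. This proves (a).

**Step 3: validity.** Consider any call to Fit, and write $g=g_k(y)$. By (17), $\psi_{k,y}$ is nonincreasing along $v$ on $\mathbb B(0,\lambda\sqrt d)$. Pair each $z$ in this ball with its reflection in $v^\perp$. This shows that the ball contributes at most zero to $\langle g,v\rangle$. The contribution of its complement is negligible.

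Condition on the vector $b$ after $\lambda$ updates, with $\|b\|\le2C$. The bounds $|R_b(z)|\le\lambda^5$ and $|\langle z,v\rangle|\le4d\lambda$ fail with probability $O(e^{-2\lambda})$. Truncating to these bounds changes the means and probabilities below negligibly.

If $\mathbb ER_b^2>2/d$, the multiplicative Chernoff bound shows that the residual test passes with negligible probability. Otherwise, the truncated variable $R_b(z)\langle z,v\rangle$ has variance $O(d\lambda^2)$ and magnitude $O(d\lambda^6)$. Bernstein's inequality [19] then gives, except with negligible probability,
$$|\langle\hat g-g,v\rangle|=O\Big(\sqrt{\frac{d\lambda^3}{d\lambda^{12}}}+\frac{d\lambda^7}{d\lambda^{12}}\Big)=O(\lambda^{-4}).$$
An accepted vector has norm at least $1/10$. A union bound over the trials proves (b). ∎

### C.3 The Proof of Theorem 4.1

**The input satisfies (6).** We always have $0\in K\subseteq\mathbb B(0,1)$. Hence $\|A\|\le3/2$, the function $h$ is $3L$-Lipschitz, and $\|w_0\|\le1$.

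Since $K$ contains a ball of radius $1/(8L\sqrt d)$, Proposition 2.2(a) gives $\Sigma^{1/2}\succeq I/(16Ld^{3/2})$. Together with $\|m\|_{\Sigma^{-1}}\ge1/100$, this gives $r_0\le800Ld^{3/2}$. The failed descent test gives $h(r_0w_0)-h(0)\ge-1/8+1/4=1/8$.

**Each cut removes a constant fraction of $K$.** Scale $\hat g$ to unit norm and put $b=A^{-1}\hat g$. Then $\|b\|_\Sigma^2+\langle b,m\rangle^2=1$ and $\langle b,m\rangle\ge-1/50$. Either $\langle b,m\rangle\ge1/100$ or $\|b\|_\Sigma\ge0.99$.

In both cases, the halfspace $\{v:\langle b,v\rangle\ge1/100\}$ contains a point within $\Sigma^{-1}$-distance $0.05$ of $\bar m$. By Proposition 2.2(b), the cut removes at least $30\%$ of the volume.

There are therefore $O(d\lambda)$ cuts at each $x$, and $x$ changes at most $8\gamma$ times. By Lemma 4.2, the total cost is $\widetilde O(d^2(1+\gamma))$.

**The output is stationary.** Suppose that the current $x$ is not stationary, and take $v^*$ from Proposition 2.1. Let $e_1,\dots,e_d$ be the standard basis. Each of the $2d$ vectors $v=v^*/2\pm e_i/(8L)$ lies in the initial body $K$. For every $g\in\partial_1f(x)$, it satisfies
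$$\langle g+\hat m/2,\ v\rangle\le-\tfrac12+\tfrac18+\tfrac5{16}<0.$$

The map $y\mapsto x+Ay$ sends the $1/3$-neighborhood of the input segment into $\mathbb B(x,1)$. So $h$ is nonincreasing along $A^{-1}v$ on that neighborhood. As long as $v\in K$, Proposition 2.2(a) applied to $v$ and $0$ gives $\|A^{-1}v\|\le\|v\|_{\Sigma^{-1}}\le4d$.

By Lemma 4.2(b), all $2d$ vectors survive each cut except with negligible probability. Their convex hull contains a ball of radius $1/(8L\sqrt d)$, so the algorithm does not return this $x$. A union bound over the polynomially many cuts completes the proof. ∎
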